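\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\medskip\noindent{\em Proof of #1.}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title{Dominance analysis with state-dependent storages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forni and Sepulchre proved that the compact limit sets of a strictly $p$-dominant system on $\R^n$ carry $p$-dimensional dynamics. Their storage is a constant quadratic form and their rate is constant. We extend the theorem to state-dependent, non-quadratic storages and state-dependent rates. We assume forward completeness, a uniformly strict dissipation inequality, and an upper bound on the storage by one constant form of inertia $p$. The reduction then holds on every compact invariant set, with a $C^1$ reduced system, and it has a version on complete manifolds. For $p\le2$ and systems with a compact global attractor, topology can replace the bound. Strict $1$-dominance gives convergence to fixed points if the fundamental group is finite. Strict $2$-dominance gives convergence to closed orbits if that group is virtually cyclic and there is no fixed point. Some hypothesis of this kind is needed: for $n\ge5$ we construct a system on $\R^n$, strictly $2$-dominant with respect to a complete metric, that has a single fixed point and a chaotic attractor.
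\end{abstract}

\section{Introduction}

Contraction analysis owes much of its reach to the freedom of choosing a metric. Whether the metric is constant, Riemannian or Finsler, uniform contraction of a complete metric forces convergence to a single point \cite{LS,FS14}. Dominance analysis, introduced by Forni and Sepulchre \cite{FS}, replaces the metric by an indefinite \emph{storage} with $p$ negative directions. Its main theorem \cite[Theorem 2]{FS} says that the flow on a compact limit set of a strictly $p$-dominant system on $\R^n$ is equivalent to the flow on an invariant set of a Lipschitz system on $\R^p$.

That theorem does not have the same freedom. Its proof integrates the dissipation inequality along the segment between two solutions, which requires the storage to be the same quadratic form at every point. The conclusion of \cite{FS} proposes state-dependent storages, non-quadratic storages and state-dependent rates for further study. The related global reduction theorems that we know \cite{Smith,Sanchez,FWW,KZ,Ani} cover infinite dimension and, in part, variable rates, but their cones do not depend on the state.

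In this paper we allow all three generalizations together. For a storage $\delta x^TP(x)\delta x$ on $\R^n$ and a forward complete system, we add a single condition to the uniformly strict dissipation inequality:
\[
P(x)\le \bar P\quad\text{for some constant matrix $\bar P$ of inertia $p$.}
\]
The matrix $\bar P$ need not satisfy any dissipation inequality. For fixed $\bar P$ the condition is convex in $P(x)$, and it is void when $P$ is constant. We prove that it makes the dynamics on every compact invariant set $p$-dimensional.

We then ask what remains without such a bound, for systems with a compact global attractor. The answer depends on the fundamental group of the state space. On $\R^n$, every solution of a strictly $1$-dominant system still converges. On a solid torus without fixed points, every solution of a strictly $2$-dominant system still converges to a closed orbit. But on $\R^n$, $n\ge5$, strict $2$-dominance with respect to a complete metric is compatible with chaos.

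Section \ref{sec:def} defines the storages and derives the splitting of the linearized flow. Section \ref{sec:main} states the three theorems, and Section \ref{sec:proofs} proves them. Earlier work is discussed in Section \ref{sec:lit}. Section \ref{sec:ex} gives two systems that admit no constant storage, and Section \ref{sec:inter} treats interconnections.

\section{State-dependent storages}\label{sec:def}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\X,
\end{equation}
where $\X$ is a connected smooth Riemannian manifold of dimension $n$ and $f$ is $C^1$. We assume throughout that the flow $\psi^t$ is defined for all $t\ge0$, as is implicit in \cite{FS}. Backward completeness is not assumed, so $\psi^t$ is a diffeomorphism of $\X$ onto an open subset. A set $\A$ is invariant if $\psi^t\A=\A$ for all $t\geq 0$. A \emph{global attractor} is a compact invariant set that attracts every compact subset of $\X$. The $\omega$-limit set of $x$ is $\Omega(x)$.

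We write $v$ or $\delta x$ for tangent vectors and put $v(t)=\partial\psi^t(x)v$. A dot denotes the derivative along these curves. A symmetric matrix has \emph{inertia $p$} if it is nonsingular with $p$ negative eigenvalues. In all results $0<p<n$ and $m:=n-p$.

\begin{definition}
A \emph{storage of degree $p$} is a $C^1$ function $V:T\X\to\R$, with $V(sv)=s^2V(v)$ for $s\in\R$, such that each $T_x\X$ contains a $p$-dimensional subspace on which $V$ is negative definite and an $m$-dimensional subspace on which $V$ is positive definite. System \eqref{eq:sys} is \emph{strictly $p$-dominant on $N\subseteq\X$} if there are such a storage, a continuous rate $\lambda:\X\to[0,\infty)$ and a constant $\varepsilon>0$ with
\begin{equation}\label{eq:diss}
\dot V(v)\le-2\lambda(x)V(v)-\varepsilon|v|^2\qquad\forall x\in N,\ v\in T_x\X .
\end{equation}
\end{definition}

For $V=\delta x^TP(x)\delta x$ on $\R^n$, with $P(x)$ of inertia $p$, this is the inequality
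\[
\dot P(x)+\partial f(x)^TP(x)+P(x)\partial f(x)+2\lambda(x)P(x)\le-\varepsilon I .
\]
Put $\Lambda(t)=\int_0^t\lambda(\psi^sx)\,ds$. By \eqref{eq:diss}, $e^{2\Lambda(t)}V(v(t))$ is strictly decreasing for $v\ne0$ while the solution is in $N$. So the condition $V\le0$ propagates forward in time, and $V\ge0$ propagates backward.

\begin{proposition}\label{prop:split}
Let \eqref{eq:diss} hold on a compact set $N$. There are $C\ge1$ and $\sigma>0$ such that, if $\psi^tx\in N$ for $0\le t\le T$, then on this interval
\begin{align}
V(v(T))\ge0&\ \Longrightarrow\ |v(t)|\le Ce^{-\Lambda(t)-\sigma t}|v|,\label{eq:up}\\
V(v)\le0&\ \Longrightarrow\ |v(t)|\ge C^{-1}e^{-\Lambda(t)+\sigma t}|v|.\label{eq:low}
\end{align}
Over a compact invariant set $\A\subseteq N$ there is an invariant splitting $T_x\X=\calH_x\oplus\calV_x$, with $\dim\calH_x=p$, such that $V$ is negative definite on $\calH_x$ and positive definite on $\calV_x$. In particular $\calV$ is uniformly contracted and is dominated by $\calH$.
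\end{proposition}

\begin{proofof}{Proposition \ref{prop:split}}
Let $w_\pm(t)=e^{\Lambda(t)\pm\sigma t}v(t)$. By compactness and homogeneity, for small $\sigma$ and some $c>0$,
\[
\tfrac{d}{dt}V(w_\pm)\le-\tfrac\varepsilon2|w_\pm|^2,\qquad |V(w_\pm)|\le c|w_\pm|^2,\qquad \big|\tfrac{d}{dt}|w_\pm|^2\big|\le c|w_\pm|^2 .
\]
If $V(v(T))\ge0$, the first two inequalities give $\int_0^T|w_+|^2\le\frac{2c}{\varepsilon}|v|^2$. If $V(v)\le0$, they give $\int_0^t|w_-|^2\le\frac{2c}{\varepsilon}|w_-(t)|^2$. The third then yields \eqref{eq:up} and \eqref{eq:low} with $C^2=1+2c^2/\varepsilon$.

For $x\in\A$ let $\calV_x=\{v:V(v(t))\ge0\ \forall t\ge0\}$. By \eqref{eq:up} and \eqref{eq:low}, this is the set of $v$ for which $e^{\Lambda(t)}|v(t)|$ is bounded as $t\to\infty$. So the $\calV_x$ form an invariant family of subspaces. The preimages under $\partial\psi^T(x)$ of positive $m$-dimensional subspaces accumulate, as $T\to\infty$, on a subspace of $\calV_x$. Hence $\dim\calV_x\ge m$. In the same way $\calH_x=\{v:V(v(t))\le0\ \forall t\le0\}$ is an invariant family of subspaces of dimension at least $p$. Strict monotonicity makes $V$ definite on each of them, so they are complementary.
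\end{proofof}

\section{Asymptotic behavior of dominant systems}\label{sec:main}

The following notion is the intrinsic form of the bound $P(x)\le\bar P$.

\begin{definition}
An \emph{anchor} of a storage $V$ of degree $p$ is a smooth map $q:\X\to\R^m$ such that, for some $\varepsilon>0$,
\begin{equation}\label{eq:anchor}
V(v)\le|\partial q(x)v|^2-\varepsilon|v|^2\qquad\forall x\in\X,\ v\in T_x\X .
\end{equation}
\end{definition}

The vector field does not enter \eqref{eq:anchor}. Since $\partial q$ is injective on every subspace where $V\ge0$, an anchor is a submersion, and its level sets are $p$-dimensional manifolds.

\begin{theorem}\label{thm:red}
Let $\X$ be complete and let \eqref{eq:sys} be strictly $p$-dominant on $\X$, with a storage that has an anchor $q$. Put $\Sigma=q^{-1}(0)$. For every nonempty compact invariant set $\A$ there are a $p$-dimensional $C^1$ submanifold $S\supseteq\A$, a $C^1$ diffeomorphism $\Phi$ of $S$ onto an open subset of $\Sigma$, and a compactly supported $C^1$ vector field on $\Sigma$ whose flow $\phi^t$ satisfies
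\[
\Phi(\psi^tx)=\phi^t(\Phi(x))\qquad\forall x\in\A,\ t\in\R .
\]
\end{theorem}

\begin{corollary}\label{cor:Rn}
Let \eqref{eq:sys} be strictly $p$-dominant on Euclidean space $\R^n$, with a storage satisfying $V\le\delta x^T\bar P\delta x$ for a constant matrix $\bar P$ of inertia $p$. Then the flow on every compact invariant set is bi-Lipschitz conjugate to the flow on a compact invariant set of a $C^1$ system on $\R^p$. Moreover, the $\omega$-limit set of a bounded solution is
\begin{itemize}
\item a fixed point, if $p=1$;
\item a closed orbit, if $p=2$ and it contains no fixed point.
\end{itemize}
\end{corollary}

Theorem 2 of \cite{FS} is the case where $V=\delta x^T\bar P\delta x$, the rate is constant and the invariant set is a limit set. Theorem \ref{thm:red} also applies on $\mathbb T^p\times\R^m$, where a multiple of the second projection is the natural candidate for $q$.

The next theorem uses no anchor, and it needs the dissipation inequality only on the attractor. A typical state space for it is the interior of a solid torus that solutions enter transversally.

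\begin{theorem}\label{thm:PB}
Let \eqref{eq:sys} have a global attractor that contains no fixed point and on which the system is strictly $2$-dominant. If $\pi_1(\X)$ is virtually cyclic, that is, has a cyclic subgroup of finite index, then every $\omega$-limit set is a closed orbit.
\end{theorem}

\begin{corollary}\label{cor:top}
Let \eqref{eq:sys} have a global attractor on which it is strictly $p$-dominant.
\begin{enumerate}
\item If $p=1$ and $\pi_1(\X)$ is finite, then every solution converges to a fixed point.
\item Let $p=2$, and let there be exactly one fixed point $e$, with two eigenvalues of positive real part and stable manifold $W^s(e)$. If $\pi_1(\X\setminus W^s(e))$ is virtually cyclic, then $\Omega(x)$ is a closed orbit for all $x\notin W^s(e)$.
\end{enumerate}
\end{corollary}

In the second situation, chaos on $\R^n$ requires the stable manifold to be knotted. This does occur.

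\begin{theorem}\label{thm:chaos}
For every $n\ge5$ there are a smooth complete vector field on $\R^n$, a complete Riemannian metric, and a smooth quadratic storage of degree $2$ with eigenvalues $\pm1$ relative to that metric, with the following properties.
\begin{enumerate}
\item Inequality \eqref{eq:diss} holds on all of $\R^n$, with $\lambda=1$ and $\varepsilon=\frac12$.
\item There is a global attractor. There is exactly one fixed point $e$, it is hyperbolic with two unstable eigenvalues, and $\R^n\setminus W^s(e)$ has the homology of a circle.
\item Every solution outside $W^s(e)$ converges to a suspended Smale--Williams solenoid $\calS$. This set is a compact $\omega$-limit set of positive entropy, and it embeds in no surface.
\end{enumerate}
\end{theorem}

So the anchor cannot be dropped from Theorem \ref{thm:red} when $p=2$. Adding variables $\dot\zeta=0$ with storage $-|\delta\zeta|^2$ gives the same conclusion for every $p\geq2$, with invariant set $\calS\times[0,1]^{p-2}$. Likewise the fundamental group in Theorem \ref{thm:PB} cannot be replaced by homology. An attracting quasi-periodic torus shows that the group $\Z^2$ cannot be allowed either.

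\section{Proofs of Theorems \ref{thm:red}, \ref{thm:PB} and \ref{thm:chaos}}\label{sec:proofs}

We use three known results about a compact invariant set $\A$ with the splitting of Proposition \ref{prop:split}. They involve only the flow near $\A$, so $f$ may be cut off away from $\A$ when applying them.

\begin{itemize}
\item[(S)] \emph{Strong stable manifolds} \cite{HPS}. There are arbitrarily small closed embedded $C^1$ $m$-discs $D^s_x$ centered at $x\in\A$, tangent to $\calV_x$ at $x$ and continuous in $x$ in the $C^1$ topology. They shrink uniformly under the flow, and $\psi^tD^s_x\subset\inte D^s_{\psi^tx}$ for all $t$ beyond some $t_0$. Any two of the immersed manifolds $W(x)=\bigcup_{T\ge0}(\psi^T)^{-1}(\inte D^s_{\psi^Tx})$ are equal or disjoint.
\item[(C)] \emph{Center manifolds} \cite[Main Theorem]{BC}, applied to the inverse of the time-one map. If $W(x)\cap\A=\{x\}$ for all $x\in\A$, then $\A$ lies in the interior of a $C^1$ submanifold $S$ with $T_xS=\calH_x$ on $\A$.
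\item[(F)] \emph{Stable foliation} \cite[Proposition 3.2, Theorem 4.2]{AM}. If $p\ge 2$ and $\A$ is attracting, then a neighborhood of $\A$ has a forward invariant topological foliation with $C^1$ leaves, tangent to a continuous and uniformly exponentially contracted extension of $\calV$. (Attractors are transitive by convention in \cite{AM}, but these proofs do not use transitivity.)
\end{itemize}
We also use that the flow on a compact $\omega$-limit set is chain transitive, so that it has no proper nonempty attractor \cite{Conley}.

\begin{proofof}{Theorem \ref{thm:red}}
Take the same $\varepsilon$ in \eqref{eq:diss} and \eqref{eq:anchor}. Let $C$ be the constant of Proposition \ref{prop:split} for the compact set $N=\{x:d(x,\A)\le1\}$.

\underline{Lifting of segments.}
Let $(D_x)_{x\in\A}$ be any family of closed embedded $C^1$ $m$-discs such that $x\in D_x$, $d(x,\partial D_x)\ge\rho$ for a fixed $\rho\in(0,1]$, and $V\ge0$ on $TD_x$. For $z\in\A$ put
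\[
M_T(z)=(\psi^T)^{-1}(\inte D_{\psi^Tz}).
\]
This is an embedded submanifold, and $V\ge0$ on its tangent vectors. By \eqref{eq:anchor}, $q$ restricts to a local diffeomorphism on it. Suppose that $CR/\sqrt{\varepsilon T}<\rho$. We claim that each segment $q(z)+s\eta$, $0\le s\le1$, with $|\eta|\le R$, lifts to a path $\gamma$ in $M_T(z)$ that starts at $z$ and satisfies
\begin{equation}\label{eq:lift}
|\gamma'|\le R/\sqrt\varepsilon,\qquad \operatorname{length}(\psi^T\circ\gamma)\le CR/\sqrt{\varepsilon T}.
\end{equation}

Consider first a lift on an interval $[0,s_1]$, $s_1\le 1$. Let $v_s(t)=\partial\psi^t\gamma'(s)$ and let $\ell(t)$ be the length of $\psi^t\circ\gamma$. By \eqref{eq:anchor},
\[
0\le V(\gamma'(s))\le R^2-\varepsilon|\gamma'(s)|^2,
\]
which gives the first bound. On $[0,T]$ we have $V(v_s(t))\ge0$, hence $\dot V\le-\varepsilon|v_s|^2$, and therefore $\int_0^T|v_s(t)|^2dt\le R^2/\varepsilon$. The Cauchy--Schwarz inequality in $s$ gives $\int_0^T\ell(t)^2dt\le R^2/\varepsilon$. Thus $\ell(t_1)\le R/\sqrt{\varepsilon T}$ for some $t_1\in[0,T]$. The curve $\psi^t\circ\gamma$ starts on $\A$, so it lies in $N$ while $\ell(t)\le1$. As long as this holds after $t_1$, estimate \eqref{eq:up} gives $\ell(t)\le C\ell(t_1)<1$. By continuity it holds up to $t=T$, which proves the second bound.

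A lift on $[0,s^*)$ therefore has bounded speed, and it has a limit at $s^*$ because $\X$ is complete. By the second bound, $\psi^T$ sends this limit to a point of $D_{\psi^Tz}$ at distance less than $\rho$ from $\psi^Tz$. So the limit is in $M_T(z)$ and the lift extends. The claim follows.

\underline{Absence of strong connections.}
For small discs $D^s_x$ we have $V\ge0$ on $TD^s_x$, so we may take $D_x=D^s_x$. Let $L(z)$ be the component of $z$ in the manifold $W(z)=\bigcup_TM_T(z)$, with the flat metric pulled back by $q$. By the claim, all geodesics from $z$ extend indefinitely. By the Hopf--Rinow theorem $L(z)$ is complete. Hence the local isometry $q:L(z)\to\R^m$ is a covering, and so a diffeomorphism.

Let $R=\operatorname{diam}q(\A)$ and $CR/\sqrt{\varepsilon T}<\rho$. If $y\in L(z)\cap\A$, the lift of the segment from $q(z)$ to $q(y)$ must end at $y$. Therefore
\begin{equation}\label{eq:close}
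d(\psi^Ty,\psi^Tz)\le CR/\sqrt{\varepsilon T}.
\end{equation}
The relation $y\in L(z)$ is closed in $\A\times\A$. Indeed, along a convergent sequence of related pairs, the lifts are uniformly Lipschitz. A subsequence converges to a path joining the limit points $z$ and $y$. By \eqref{eq:lift} and the continuity of the discs, this path lies in $M_T(z)$.

Now let $x\in\A$ and $y\in W(x)\cap\A$. The set of $t\in\R$ for which $\psi^ty\in L(\psi^tx)$ is nonempty and closed. It is also open: a path in $L(z)$ lies in some $M_T(z)$ with $T>0$, and for small $|t|$ its image under $\psi^t$ is defined and lies in $M_{T-t}(\psi^tz)$. So this set is $\R$. Applying \eqref{eq:close} to $\psi^{-T}y$ and $\psi^{-T}x$ and letting $T\to\infty$ gives $y=x$. Thus (C) provides a submanifold $S\supseteq\A$.

\underline{The reduced system.}
Choose a smooth field of $m$-planes near $\A$, close to $\calV$ on $\A$. After shrinking $S$ around $\A$, the exponential map along these planes gives a tubular neighborhood $U$ of $S$ and a $C^1$ retraction $r:U\to S$ such that $V$ is positive definite on $\ker\partial r$. Apply the claim to small discs $D_x\subset r^{-1}(x)$, with $R=\max_\A|q|$ and a large $T$. The map
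\[
G=(r\circ\psi^T,q):(\psi^T)^{-1}(U)\to S\times\R^m
\]
is a local $C^1$ diffeomorphism, because $V$ is positive definite on $\ker\partial(r\circ\psi^T)$ and negative definite on $\ker\partial q$.

For $x\in\A$, the claim says that the path $s\mapsto\big(r(x),(1-s)q(\psi^{-T}x)\big)$ has a lift through $G$ starting at $\psi^{-T}x$. Lifts of compact paths through a local diffeomorphism persist under perturbation. So the lift exists for all $x$ near $\A$, and its endpoint $\Phi_0(x)\in\Sigma$ is a $C^1$ function of $x$. Since $r\circ\psi^T\circ\Phi_0=r$, the map $\Phi_0$ embeds a compact neighborhood of $\A$ in $S$ into $\Sigma$. So does every smooth $\Sigma$-valued map $\Phi_1$, defined near $\A$ in $\X$, that is sufficiently $C^1$ close to $\Phi_0$.

Shrink $S$ to the interior of that neighborhood and let $\Phi=\Phi_1|_S$. The vector field $F=(\partial\Phi_1\,f)\circ\Phi^{-1}$ is $C^1$ on the open set $\Phi(S)$, and $\frac{d}{dt}\Phi(\psi^tx)=F(\Phi(\psi^tx))$ for $x\in\A$. It remains to multiply $F$ by a cutoff function equal to $1$ near $\Phi(\A)$.
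\end{proofof}

\begin{proofof}{Corollary \ref{cor:Rn}}
A large multiple of the orthogonal projection onto the positive eigenspace of $\bar P$ is an anchor, with $\Sigma\cong\R^p$. This gives the first statement. Let now $\A=\Omega(x)$. A compact chain transitive set of a flow on the line is a fixed point or an interval of fixed points. In the plane, if it contains no fixed point, it is a closed orbit or an annulus of closed orbits \cite{BH}.

Suppose that $\A$ is an interval or an annulus. The discs $D^s_y$, $y\in\A$, are disjoint by the preceding proof. By invariance of domain, their union is a neighborhood of some point of $\A$. So the solution from $x$ meets some $D^s_y$. Then $\Omega(x)=\Omega(y)$ is a single orbit, a contradiction.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:PB}}

\underline{The weak foliation.}
Pull the foliation (F) back by the flow to all of $\X$, and call its leaves \emph{strong}. The vector $f(x)$ is never tangent to a strong leaf. Otherwise $|f(\psi^tx)|\to0$, and $\Omega(x)$ would consist of fixed points.

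Through each point take a small $2$-disc, transverse to the strong leaves, obtained by flowing an arc. Give it coordinates $(\tau,h)$ with $\dot\tau=1$ and $\dot h=0$. Extending them as constants along strong plaques gives a chart $D^{n-2}\times I\times I$, with $I$ a bounded open interval, which we call a \emph{box}. The flow preserves the strong foliation, so $\dot\tau=1$ and $\dot h=0$ throughout the box. Changes of coordinates therefore have the local form
\[
(\tau,h)\mapsto(\tau+a(h),\,b(h)),
\]
with $a$ continuous and $b$ a local homeomorphism. The level sets of the \emph{height} $h$ are the plaques of a topological foliation $\calF$ of codimension one. Below, leaves and plaques in $\X$ are those of $\calF$ unless they are called strong. It suffices to prove the theorem on a finite cover, so we assume that $\calF$ is transversely oriented and that $\pi_1(\X)$ is trivial or infinite cyclic.

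\underline{Periods.}
On a leaf, $\tau$ is locally defined up to a constant. The \emph{period} of a loop $\gamma$ in a leaf is the total increment of $\tau$ along it. Periods are additive, and they are continuous under uniform convergence of loops in leaves.

Let $\tau(s)$ be the increment from $\gamma(0)$ to $\gamma(s)$. For $t>\max\tau$, the path $\gamma_t(s)=\psi^{t-\tau(s)}\gamma(s)$ lies in one strong leaf, as is seen box by box. Its diameter in that leaf decays exponentially in $t$. There are two consequences.
\begin{itemize}
\item[(a)] A loop of period zero has trivial holonomy. Indeed, it is homotopic in its leaf to the loop $\gamma_t$, which lies in one strong plaque for large $t$.
\item[(b)] If a loop through $x$ has period $\pm T$ with $T>0$, then $\Omega(x)$ is a closed orbit whose period divides $T$. Indeed, $d(\psi^{t+T}x,\psi^tx)$ decays exponentially, so $\psi^{kT}x$ converges to a fixed point of $\psi^T$.
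\end{itemize}
The attractor is compact and has no fixed point, so (b) shows that nonzero periods are bounded away from zero.

\underline{No closed transversal is null-homotopic.}
A transversal is a path along which the height is strictly increasing. We follow the disc argument of Haefliger and Novikov \cite{Hae,Nov}, and give it in full because $\calF$ is only continuous.

Suppose that a closed transversal bounds a map $u:D\to\X$ of a disc. Triangulate $D$ finely. A leaf has countably many plaques in a box, so we can move the images of the vertices onto distinct leaves, sliding the boundary vertices along the transversal. Replace the image of each interior edge by a short arc with strictly monotone height, so that the three edges of each triangle lie in one box. In each triangle, join boundary points of equal height by straight segments, and redefine $u$ to be affine on these segments in the coordinates of the box. Add a collar to $D$, foliated by radial segments on which $u$ is constant.

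The segments form an oriented foliation of $D$, singular only at the vertices, whose \emph{lines} are mapped into leaves. All lines that cross $\partial D$ do so in the same direction. Each vertex is a center or has finitely many separatrices, separated by hyperbolic sectors. No separatrix joins distinct vertices. Call a \emph{cycle} a closed line or a concatenation of distinct homoclinic loops at one vertex, and give it the period of its image. Poincar\'e--Bendixson theory gives two facts. Each end of a nonclosed line reaches a vertex, crosses $\partial D$, or spirals onto a cycle. Each sequence of closed lines has a subsequence that converges to a center or a cycle. By (a), a cycle onto which a line spirals has nonzero period.

There are finitely many homoclinic loops. Let $c$ be an innermost one of nonzero period, or let $c=\partial D$ if there is none. If $c$ encloses closed lines of nonzero period, replace $c$ by an innermost one. Such a line exists by Zorn's lemma, because a decreasing sequence of them converges to a cycle of nonzero period, which can only be a closed line. Now all closed lines and homoclinic loops enclosed by $c$, other than $c$, have period zero.

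Consider a line inside $c$ that is neither closed nor a separatrix. If $c=\partial D$, both its ends would cross $\partial D$, contrary to the orientation. Otherwise both its ends would spiral onto cycles containing $c$. This is also impossible, since a nonclosed line meets a transverse segment in a strictly monotone sequence. So all but finitely many lines inside $c$ are closed and have period zero. This is absurd if $c=\partial D$. In the other case a sequence of them converges to a cycle that consists of $c$ and of loops of period zero. Then $c$ has period zero, a contradiction.

\underline{Monotonicity of returns.}
In the universal cover, write $L<L'$ if a transversal runs from the leaf $L$ to the leaf $L'$. A path in a leaf followed by a transversal can be deformed, box by box, into a transversal with the same endpoints. So the relation is transitive, and by the previous step it is irreflexive. It is preserved by a generator $g$ of the deck group.

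Fix a leaf $L$ of the cover. The set $J=\{j\in\Z:L<g^jL\}$ is closed under addition and does not contain $0$. So its elements all have the same sign, and we may take them positive after replacing $g$ by $g^{-1}$. Each $g^kL$ meets a given lifted box in at most one plaque, of height $h_k$ say. If $h_j<h_k$ then $k-j\in J$, so $j<k$. Thus $k\mapsto h_k$ is monotone on its domain. Back in $\X$, we conclude:
\begin{itemize}
\item[(c)] The heights of the plaques of one leaf in one box have at most two accumulation points.
\end{itemize}

\underline{Limit sets.}
If a solution visits one plaque at arbitrarily large times, then a long piece of it, closed up in that plaque, has nonzero period. By (b) its limit set is a closed orbit.

Suppose that the solution from $x$ visits no plaque at arbitrarily large times. By (c), $\Omega(x)$ meets at most two plaques of each box, so it is covered by finitely many plaques. The previous remark then shows that $\Gamma=\Omega(y)$ is a closed orbit for any $y\in\Omega(x)$. Near a point of $\Gamma$, the set $\Omega(x)$ lies in the plaque of that point. Hence every point of $\Omega(x)$ near $\Gamma$ shares a strong plaque with a point of $\Gamma$, and it converges to $\Gamma$ at a uniform rate. So $\Gamma$ is an attractor of the flow on $\Omega(x)$, and $\Omega(x)=\Gamma$.
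\end{proofof}

\begin{proofof}{Corollary \ref{cor:top}}
Let $\A$ be the global attractor.

1) Since $\A$ is compact, we may add a small positive constant to $\lambda$ and decrease $\varepsilon$. Adjoin the equation $\dot\theta=1$ on $\R/T\Z$. The product is strictly $2$-dominant on its attractor, with storage $V-\delta\theta^2$, and Theorem \ref{thm:PB} applies. So $\Omega(x)$ is a single orbit, fixed pointwise by $\psi^{kT}$ for some integer $k\ge1$. The choices $T=1$ and $T=\sqrt2$ show that it is a fixed point.

2) The point $e$ is hyperbolic with stable space $\calV_e$. If $x\in\A\cap W^s(e)$, then $V(f(\psi^tx))\ge0$ for large $t$, hence for all $t\in\R$. By \eqref{eq:up}, $|f(x)|\le Ce^{-\sigma T}\max_\A|f|$ for every $T>0$, so $x=e$. Thus $e$ is an isolated invariant set to which no other point of $\A$ converges. It is therefore a repeller in $\A$, with a dual attractor $\A'$ \cite{Conley}. A limit set other than $\{e\}$ meets $\A'$ and so lies in $\A'$. Hence $\A'$ is an attractor in $\X$ with basin $\X\setminus W^s(e)$. This open set is connected because $W^s(e)$ has codimension two. Apply Theorem \ref{thm:PB} to it.
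\end{proofof}

\begin{proofof}{Theorem \ref{thm:chaos}}
We attach a saddle to the basin of a solenoid in such a way that the result is contractible.

\underline{The solenoid.}
Let $\kappa=e^{-2}$ and $Y=\R/\Z\times\{z\in\mathbb C:|z|<1\}$, and consider the embedding
\[
g(\theta,z)=\big(2\theta,\ \kappa z+\tfrac12e^{2\pi i\theta}\big)
\]
of $Y$ into itself. It induces a diffeomorphism of the direct limit $\hat Y$ of the sequence $Y\xrightarrow{g}Y\xrightarrow{g}\cdots$. Let $M$ be the mapping torus of this diffeomorphism. Equivalently, $M$ is the quotient of $Y\times\R$ by $(y,s+1)\sim(g(y),s)$. The flow $\dot s=1$ on $M$ is complete. Its global attractor $\calS$ is the suspension of the solenoid $\bigcap_kg^kY$. It has a dense forward orbit and positive entropy, and it is locally the product of a Cantor set and a plane \cite[Section 17.1]{KH}. By invariance of domain, an embedding in a surface would produce uncountably many disjoint open sets, which is impossible.

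We have $\pi_1(\hat Y)=H_1(\hat Y)=\Z[\frac12]$, on which $g$ acts by doubling, and $H_j(\hat Y)=0$ for $j\geq 2$. By the Wang sequence, $s:M\to\R/\Z$ is an isomorphism on homology. Any loop of degree one over $\R/\Z$ normally generates $\pi_1(M)$, since killing it imposes $a=2a$ for all $a\in\Z[\frac12]$.

The bundle $E=\{\delta\theta=\delta s=0\}$ is invariant. The norm $\kappa^s|\delta z|$ on $E$ is well defined and decays exactly like $e^{-2t}$. The metric $\delta s^2+4^s\delta\theta^2$ on $TM/E$ is well defined and nondecreasing along the flow. For small $w\in\mathbb C$ the translation $(\theta,z,s)+w:=(\theta,z+\kappa^{-s}w,s)$ is well defined, and $\psi^t(x+w)=\psi^t(x)+e^{-2t}w$.

\underline{Attaching a saddle.}
The circle $z=0$ misses $g(Y)$, so neither it nor the point $g(0,0)=(0,\frac12)$ meets the solenoid. Join $(0,\frac12)$ to $(0,0)$ in the disc $\theta=0$, avoiding the Cantor set in which the solenoid meets this disc, and then go once around $z=0$. Perturb the path so that $d\theta>0$ along it, let $s$ increase from $0$ to $1$, and round the corners. This gives a smooth loop $c:\R/\Z\to M\setminus\calS$ of degree one, with $d\theta(c')>0$.

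A smooth Lyapunov function \cite{Wilson} identifies the orbit space of $M\setminus\calS$ with a closed $3$-manifold. The loop $c$ is immersed in it, and after a perturbation it is embedded. The vectors $c'$, $f$ and the plane $E$ are independent. So for small $\rho$ the hypersurface $\{c(u)+w:|w|<\rho\}$ is relatively compact in $M\setminus\calS$, is transverse to the flow, and meets each orbit at most once.

Consider the flow $\dot\xi=\xi$, $\dot w=-2w$ on the invariant star-shaped set
\[
U=\{(\xi,w)\in\mathbb C^2:|\xi|^2|w|<\rho\}.
\]
Glue $U\setminus\{\xi=0\}$ into $M$ by the flow-equivariant embedding that sends $(e^{2\pi iu},w)$ to $c(u)+w$. As $\xi\to0$ the image leaves every compact subset of $M$, so $\X_0=M\cup U$ is a Hausdorff smooth $4$-manifold. It carries a complete flow with one fixed point $e=(0,0)$, and $\X_0\setminus W^s(e)=M$. The bundle $E$ and its norm extend to $\X_0$ as $\{\delta\xi=0\}$ and $|\delta w|$.

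The intersection $M\cap U$ deformation retracts onto $c$. By the theorems of van Kampen and Mayer--Vietoris, $\X_0$ is simply connected and acyclic, hence contractible. A product of two contractible open smooth manifolds, of positive dimensions with sum at least five, is diffeomorphic to Euclidean space \cite{Stallings}. Thus $\X_0\times\R^{n-4}\cong\R^n$. On the second factor we use $\dot y=-2y$ with storage and metric $|\delta y|^2$. It remains to construct the storage and the metric on $\X_0$.

\underline{The storage.}
All solutions converge to $e$ or to $\calS$, so there is a global attractor $\A$. It consists of the bounded complete orbits, whence $\A=\calS\cup\{w=0\}$. This is the union of the compact disc $\{w=0,|\xi|\le1\}$ and a compact forward invariant subset of $M$. Over each of the two pieces, $T\X_0/E$ has a nondecreasing metric, given by $|\delta\xi|^2$ on the disc. Therefore any smooth metric $\|\cdot\|^2$ on $T\X_0/E$ satisfies $\|v(t)\|\ge c_0\|v\|$ over $\A$ for all $t\ge0$, with some $c_0>0$. Choose $T$ with $e^Tc_0^2>1$ and put $Q_0(v)=\int_0^Te^t\|v(t)\|^2dt$. Then
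\[
\dot Q_0+Q_0=e^T\|v(T)\|^2-\|v\|^2\ge0
\]
over a small compact sublevel set $N$ of a smooth proper Lyapunov function for $\A$.

For $x\notin\A$ let $\tau_0(x)\in\R$ be the time at which the orbit of $x$ meets $\partial N$. Let $\chi$ be smooth and convex, with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. The function $\tau=\chi\circ\tau_0$, extended by zero on $\A$, is smooth and proper. It satisfies $-1\le\dot\tau\le0$ and $\psi^{\tau(x)}x\in N$. For $v\in T_x\X_0$ put $v^*=v(\tau(x))$. Fix a smooth projection $\Pi$ onto $E$ and define the quadratic forms
\[
Q(v)=e^{\tau}Q_0(v^*),\qquad Z(v)=e^{4\tau}|\Pi v^*|_E^2 .
\]
Both are positive semidefinite of rank two, the kernel of $Q$ is $E$, and $Z=|\cdot|_E^2$ on $E$. We have
\[
\dot Q+Q=(1+\dot\tau)e^\tau(\dot Q_0+Q_0)(v^*)\ge0 .
\]
The quadratic form $\dot Z+4Z$ vanishes on $E$. It vanishes identically where $\dot\tau=-1$, in particular outside a compact set. Hence $\dot Z+4Z\le Z+kQ$ for some constant $k>0$. Put $V=Z-2kQ$ and $|v|^2=Z+2kQ$. Then
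\[
\dot V+2V\le(-Z+kQ)-2kQ\le-\tfrac12|v|^2 .
\]
Finally, where $\tau>1$ the vector $v^*$ is based on the compact set $\partial N$, and $d\tau(v)=d\tau_0(v^*)$. There $|v|^2\ge|\Pi v^*|_E^2+2kQ_0(v^*)$. So the proper function $\tau$ has bounded gradient, and the metric is complete.
\end{proofof}

\section{Connections with the literature}\label{sec:lit}

\subsection{Constant cones}
Reduction by means of a constant indefinite form goes back to R.~A.~Smith \cite{Smith}. Sanchez \cite{Sanchez} and Feng, Wang and Wu \cite{FWW} treat flows that are monotone for a constant cone of higher rank. Kostianko and Zelik \cite{KZ} allow a state-dependent rate with a constant form. In the theory of Anikushin \cite{Ani} the form may depend on a driving system, but not on the state. The last two works also construct inertial manifolds with exponential tracking, in infinite dimension. We do not address those properties. Theorem \ref{thm:red} goes beyond these works in letting the cone itself vary with the state.

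\subsection{Dominated splittings and center manifolds}
That variable quadratic forms detect hyperbolic and dominated splittings is well known \cite{Lew,AS}, and Proposition \ref{prop:split} is a variant of this fact. A splitting alone does not give a reduction. Bonatti and Crovisier \cite{BC} identified the obstruction, namely two points of the invariant set on one strong manifold. Anikushin \cite[Section 1.3]{Ani} notes that this approach had yet to be made applicable to differential equations. Theorem \ref{thm:red} relies on \cite{BC}. It adds a pointwise inequality that removes the obstruction, and an embedding of the center manifold in the prescribed space $\Sigma$. The use of the large-scale geometry of strong leaves is akin to an idea of Brin \cite{Brin}. Locally defined quadratic forms also appear in \cite{CZ}, where they are combined with covering relations near a given approximately invariant manifold.

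\subsection{Differential positivity and foliations}
Variable cones of rank one are the subject of differential positivity \cite{FS16}; see \cite{NWZ} for recent results on recurrence for homogeneous cone fields. That theory does not require vertical contraction. With vertical contraction, Corollary \ref{cor:top} gives convergence of every solution, without assuming that the cones define a global order.

The proof of Theorem \ref{thm:PB} follows the classical use of \cite{Hae,Nov} for Anosov flows of codimension one, as in the work of Plante and Thurston on the fundamental group \cite{PT}. Here no expansion is assumed. Chaotic attractors with a dominated splitting nearby, such as the solenoid and the Lorenz attractor \cite{AM}, are classical. The content of Theorem \ref{thm:chaos} is that the dissipation inequality can hold on all of $\R^n$, uniformly for a complete metric, with only one fixed point.

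\section{Two simple examples}\label{sec:ex}

\subsection{A bounded storage that cannot be made constant}
For $\xi\in\R^p$, $\eta\in\R^2$ and $\varphi=\sin\xi_1$, consider
\[
\dot\xi=0,\qquad\dot\eta_1=-2\eta_1+e^{2\varphi}\tanh\eta_2,\qquad\dot\eta_2=-2\eta_2+e^{-2\varphi}\tanh\eta_1 .
\]
The vector $u=(e^{-\varphi}\delta\eta_1,e^{\varphi}\delta\eta_2)$ satisfies $\frac{d}{dt}|u|^2\le-2|u|^2+11|u||\delta\xi|$. So $V=|u|^2-36|\delta\xi|^2$ satisfies
\[
\dot V+V\le-|u|^2+11|u||\delta\xi|-36|\delta\xi|^2,
\]
and the right-hand side is uniformly negative definite. Corollary \ref{cor:Rn} applies with $\lambda=\frac12$ and $\bar P=\operatorname{diag}(-36I,e^2I)$. It also applies to all uniformly $C^1$-small perturbations of the system.

No constant $P$ of inertia $p$ works for this system, even with a rate $\lambda(x)\ge0$. Let $\bar A$ be the average of the Jacobians at $\eta=0$, $\xi_1=\pm\pi/2$. Averaging the two inequalities would force $\bar A$ to have two eigenvalues with negative real part. But its eigenvalues are $0$ and $-2\pm\cosh2$, and only one of these is negative.

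\subsection{An oscillator after period doubling}
On the solid torus $\theta\in\R/2\pi\Z$, $|z|<2$, write $z=e^{i\theta/2}(a+ib)$ and let
\[
\dot\theta=1,\qquad\dot a=a-a^3,\qquad\dot b=-4b .
\]
The attractor is the M\"obius band $|a|\le1$, $b=0$. On it, $V=\delta b^2-\delta a^2-\delta\theta^2$ satisfies \eqref{eq:diss} with $\lambda=3$. Theorem \ref{thm:PB} applies to this system and to its $C^1$-small perturbations. The bundle $\calH$ is not orientable along the central closed orbit. With a constant $P$ it would project isomorphically onto the negative eigenspace of $P$. So no choice of coordinates gives these systems a constant storage of inertia $2$.

\section{Interconnections}\label{sec:inter}

The bound of Corollary \ref{cor:Rn} is compatible with the interconnection argument of \cite{FS}. Let $\dot x_i=f_i(x_i)+B_iu_i$, $y_i=C_ix_i$, $i=1,2$, be systems on Euclidean spaces. Let them have storages $V_i$ of degree $p_i$, with $V_i\le\delta x_i^T\bar P_i\delta x_i$ and $\bar P_i$ of inertia $p_i$. Suppose that, for a common $\lambda\ge0$ and all states, inputs and variations,
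\[
\dot V_i+2\lambda V_i+\varepsilon|\delta x_i|^2\le s_i(\delta y_i,\delta u_i).
\]
Suppose also that the feedback $u=Hy$ gives $s_1+s_2\le0$ and a forward complete closed loop. Then $V_1+V_2$ satisfies \eqref{eq:diss} and is bounded above by the form $\operatorname{diag}(\bar P_1,\bar P_2)$. So Corollary \ref{cor:Rn} applies with $p=p_1+p_2$, if $0<p<n$. For $p_2=0$ the bound says only that $V_2\le\beta|\delta x_2|^2$ for some $\beta$. A subsystem whose dissipativity is certified by a bounded Riemannian or Finsler metric can therefore be used as a component.

\section{Conclusion}

The dimension reduction of dominance theory does not require a constant storage. For forward complete systems with a uniformly strict inequality, one constant upper bound of the right inertia is enough. For $p\le2$ and systems with a global attractor, a small fundamental group yields the usual conclusions on limit sets. With neither hypothesis, strict $2$-dominance allows chaos.

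One case is not settled here. The metric of Theorem \ref{thm:chaos} is complete, but we have not shown that it can be taken uniformly equivalent to the Euclidean metric. We therefore do not know whether, for $p\ge2$, Euclidean bounds on $P(x)$ and $P(x)^{-1}$ alone force compact limit sets to embed in $\R^p$.

\end{document}
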